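# The Resolution Limit of Federated ROC and PR Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated systems need to plot Receiver Operating Characteristic (ROC) and Precision-Recall (PR) curves without collecting prediction scores. Xu and Cormode achieve ROC Area Error $O(1/Q)$ with $O(Q)$ numbers per client when the score distributions are Lipschitz, and ask whether this assumption can be weakened. We determine how much of the guarantee survives when it is removed.

Suppose that $m$ clients each hold $k$ independent examples with real-valued scores, and let $Q^*=\sqrt{k\min\{k,1+\ln m\}}$. For any fixed class ratio, the optimal Area Error of the ROC curve is $\Theta(1/Q^*)$. The lower bound holds for every protocol with a finite communication budget, however large, even with interaction, shared randomness and no privacy requirement. In particular, no number of clients brings the error below $1/(12k)$. The matching protocol uses one round and $O(Q^*)$ numbers per client, and supports secure aggregation and differential privacy. In stated parameter ranges, we also obtain optimal rates for PR curves under class imbalance and for concave ROC curves.

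## 1 Introduction

When test data is spread over many clients, evaluating a classifier becomes a distributed computation. Accuracy and loss are averages, so clients can simply add up their contributions. ROC and PR curves are harder, because they depend on how the scores of different clients interleave.

Xu and Cormode [1] recover this interleaving from quantiles of aggregated histograms. They measure quality by the Area Error (AE), the area between the true and estimated curves. With $Q$ quantiles, the error is $O(1/Q)$ for ROC and $\tilde O(1/(Qr))$ for PR, where $r\le1$ is the class ratio. Their analysis requires *well-behaved* scores, meaning that both class distribution functions are $\ell$-Lipschitz with $\ell=O(1)$. They observe that real classifiers violate this condition, and leave open whether a weaker one suffices.

We study the problem with no bound on $\ell$. If the data may be partitioned arbitrarily, constant error is then unavoidable (Section 6). We therefore let each of $m$ clients hold $k$ independent examples from a common population. With balanced classes, one client alone estimates the ROC curve to error $O(1/\sqrt k)$, and pooling all the data gives $O(1/\sqrt{mk})$.

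One might expect to approach the pooled error by communicating more. We show that this is impossible. Throughout, let
$$L=\min\{k,\ln(em)\},\qquad Q^*=Q^*(k,m)=\sqrt{kL}.$$
The guarantee $O(1/Q)$ can be kept without smoothness until $Q$ reaches the order of $Q^*$, and no protocol can keep it beyond that point. So $m$ clients improve on one by a factor of only $O(\sqrt{\log m})$, and eventually they stop improving altogether.

**Contributions.** Let $p\le1/2$ be the fraction of positives.

1. We prove that every protocol with bounded communication has worst-case ROC Area Error $\Omega(1/Q^*)$, and at least $1/(12k)$ (Theorem 5).
2. We give a one-round protocol that matches this bound when $m=\Omega(p^{-3})$, and so for all $k$ and $m$ when $p$ is constant. With moderately many clients, it does so with differentially private messages (Corollary 9).
3. For PR curves, we show that the optimal error is $\Theta(1/(Q^*\sqrt p))$ when $L=O(pk)$ and $m=\Omega((\ln(ek)/p)^3)$. In this range, imbalance costs a factor of order $1/\sqrt r$ (Theorem 6 and Corollary 9).
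4. For concave ROC curves with balanced classes and $m\ge k^3$, we show that the optimal error is $\Theta(1/{Q^*}^2)$ (Theorem 10).

**Outline.** Sections 2 and 3 cover earlier work and background. Section 4 gives the protocol. Section 5 proves the lower bounds and then the matching upper bounds. Section 6 discusses their scope, and Section 7 concludes.

## 2 Related Work

Fawcett [2] describes rules for averaging local ROC curves, and Pic et al. [3] study which aggregation rules preserve dominance between curves. Our lower bounds apply to every rule that merges local curves. Private distributed estimation of the area under the ROC curve has been analyzed for finite score domains [4, 5] and under a smoothness-type condition [6]. Xu and Cormode [1] give upper bounds for the whole curve, but no lower bounds.

The closest statistical results concern mixtures of binomials. Tian, Kong and Valiant [7] and Vinayak et al. [8] estimate the distribution of the biases of $m$ coins, each tossed $k$ times. They obtain Wasserstein error $\Theta(1/k)$ for $k=O(\log m)$, and $\Theta(1/\sqrt{k\log m})$ for larger $k$ up to about $m^{2/9}$. Our protocol follows their strategy of matching moments and approximating by polynomials.

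Their lower bounds do not transfer, because a coin corresponds to a client with a single positive example. A client with many examples of both classes sees one of $2^k$ label orderings, whose probabilities are nonlinear in the unknown distribution. It also sees the scores.

The probabilities of these orderings are known as subsequence densities of a word limit [9] and, after normalization, as the signature of a monotone path [10]. A recent preprint [11] limits signature inversion by constructing oscillating planar paths whose signatures agree up to a given level. Our exact example (Lemma 2(a) with Lemma 3) is an explicit monotone pair of this kind, and we do not claim that phenomenon as new. Our contribution is the minimax rate, jointly in $k$ and $m$, over all protocols.

Several ingredients have precedents. Splitting a bell-shaped sequence into even and odd parts appears in the trace reconstruction bound of Rivkin, Valiant and Valiant [12]. That a band-limited distribution hides its offset from a lattice is the principle behind Widrow's quantization theorem [13]. Ramsey's theorem is a classical way to reduce algorithms to comparisons [14, 15]. We combine it with Hilbert's inequality, in the spirit of the discrepancy bound for greater-than [16]. The quadratic form in (3) below is that of the two-sample Anderson–Darling statistic [17].

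## 3 Preliminaries

We write $c,C$ for positive absolute constants, which may change between occurrences.

### 3.1 The ROC and PR Curves

A *population* is a distribution of pairs $(s,y)\in[0,1]\times\{0,1\}$ in which the score $s$ has a bounded density. Every population is thus $\ell$-well-behaved for some finite but unknown $\ell$. The prevalence $p=\Pr[y=1]\in(0,1/2]$ is public, and $r=p/(1-p)$.

Let $U$ be the fraction of the population scoring above a random example. It is uniform on $[0,1]$. Define the **profile** and the **gain function** by
$$\eta(u)=\Pr[y=1\mid U=u],\qquad G(u)=\int_0^u\eta .$$
Every measurable $\eta:[0,1]\to[0,1]$ with integral $p$ is a profile. As $u$ varies, the ROC curve $(f,T(f))$ and the PR curve $(t,P(t))$ are traced by
$$\Big(\frac{u-G(u)}{1-p},\frac{G(u)}p\Big)\qquad\text{and}\qquad\Big(\frac{G(u)}p,\frac{G(u)}u\Big).$$

### 3.2 Federated Protocols and Differential Privacy

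Each of $m\ge1$ clients holds $k\ge2$ examples, all drawn independently from the population. A client's **word** $w\in\{0,1\}^k$ lists its labels by decreasing score, with any ties broken by index. The word determines the client's local ROC and PR curves.

In a **protocol**, the clients and the server exchange bits over any number of rounds, using private and public randomness. The server then outputs a curve. The total number of bits is at most a finite $B$, which may depend arbitrarily on $m,k,p$ but not on the population. All rules are measurable. For lower bounds we may give all messages and keys to the server, so secure aggregation is included.

We treat the server's coins as public. We use the standard rectangle property: given the public coins, the probability of a transcript is a product of $m$ factors in $[0,1]$, each depending on the data of one client.

A message is **$\varepsilon$-differentially private** if replacing one example changes the probability of any event by a factor of at most $e^\varepsilon$. For a vector with $\ell_1$ sensitivity $\sigma$, adding Laplace noise of scale $\sigma/\varepsilon$ to each coordinate suffices.

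### 3.3 Polynomials and Classical Tools

For $0\le j<k$, put $c_{ja}=(-1)^a\sqrt{2j+1}\binom ja\binom{j+a}a$ and
$$\phi_j(u)=\sum_{a=0}^jc_{ja}u^a,\qquad h_j(i)=\sum_{a=0}^jc_{ja}\frac{\binom{i-1}a}{\binom{k-1}a},\qquad\kappa_j=\prod_{a=1}^j\frac{k+a}{k-a}.$$
These are the **Legendre and Hahn polynomials**. The $\phi_j$ are orthonormal on $[0,1]$. Write $\nabla h(i)=h(i+1)-h(i)$. The standard orthogonality relations and differential or difference equations [18, §9.5, §9.8] give, after integration or summation by parts,
$$\int_0^1u(1-u)\,\phi_j'\phi_{j'}'\,du=j(j+1)\delta_{jj'},\tag{1}$$
$$\sum_{i=1}^kh_j(i)h_{j'}(i)=k\kappa_j\delta_{jj'},\qquad\sum_{i=1}^{k-1}i(k-i)\nabla h_j(i)\nabla h_{j'}(i)=j(j+1)k\kappa_j\delta_{jj'}.\tag{2}$$
For $1\le Q\le k/2$, we have $\kappa_Q\le\exp(\sum_{a\le Q}4a/k)\le e^{4Q^2/k}$.

We also use four classical results.

- **Jackson kernel** [19, Ch. 7]. For each $Q\ge1$ there is an even trigonometric polynomial $K\ge0$ of degree at most $Q$, with $\int_{-\pi}^\pi K=1$ and $\int_{-\pi}^\pi x^2K(x)\,dx\le C/Q^2$.
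- **Hilbert's inequality** [20]. Real vectors $x,z$ satisfy $|\sum_{a\ne b}x_az_b/(b-a)|\le\pi\|x\|_2\|z\|_2$.
- **Ramsey's theorem** [21]. If the $n$-element subsets of $\mathbb N$ are colored with finitely many colors, then some infinite set has all its $n$-element subsets of one color.
- **Efron–Stein inequality** [22]. If $Z$ is a function of independent variables and $Z^{(a)}$ results from resampling the $a$-th, then $\operatorname{Var}Z\le\frac12\sum_a\mathbb E(Z-Z^{(a)})^2$.

## 4 Federated ROC and PR Curves from Local Ranks

Our protocol reads only the clients' words, so spikes in the score distribution cannot affect it.

### 4.1 Curve Approximation via Moments

Fix an integer $1\le Q\le k/2$. For $1\le j\le Q$, define
$$v_j(\eta)=\frac{\int_0^1\eta\,\phi_j}{\sqrt{j(j+1)}},\qquad V_j(w)=\frac{\sum_{i=1}^kh_j(i)w_i}{k\sqrt{j(j+1)}}.$$
The $i$-th smallest of $k$ uniform variables has density $kb_i$, where $b_i(u)=\binom{k-1}{i-1}u^{i-1}(1-u)^{k-i}$. Hence $\mathbb Ew_i=k\int\eta\,b_i$. Since $\sum_i\binom{i-1}ab_i(u)=\binom{k-1}au^a$, we have $\sum_ih_j(i)b_i=\phi_j$. Therefore $\mathbb EV(w)=v(\eta)$.

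To control $V$, put
$$R_i=\frac{k-i}k\sum_{a\le i}w_a-\frac ik\sum_{a>i}w_a .$$
By (2), $\sum_ih_j(i)=0$ for $j\ge1$, so summation by parts gives $\sum_ih_j(i)w_i=-\sum_{i<k}R_i\nabla h_j(i)$. The vectors $(\sqrt{i(k-i)}\,\nabla h_j(i))_{i<k}$ are orthogonal by (2). Bessel's inequality then shows that, for every real vector $w$,
$$\|V(w)\|_2^2\le\frac{\kappa_Q}k\sum_{i=1}^{k-1}\frac{R_i^2}{i(k-i)}.\tag{3}$$

### 4.2 Moment Estimation via Aggregation

Let $\sigma=\sqrt{2Q\kappa_Q\ln(ek)}/k$. The value $\varepsilon=\infty$ means that no noise is added.

> **Algorithm 1: ROC and PR Curves from Local Ranks**
>
> *Each client:*
> 1. Sort the local examples to obtain $w$, and compute $V(w)\in\mathbb R^Q$.
> 2. Add independent Laplace noise of scale $\sigma/\varepsilon$ to each coordinate.
> 3. Clip, round and send the vector.
>
> *Server:*
> 1. Compute the average $\bar V$ of the messages.
> 2. Choose a profile $\hat\eta$ minimizing $\|v(\hat\eta)-\bar V\|_2$.
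> 3. Output the ROC and PR curves of $\hat\eta$.

The minimum exists because the profiles form a weakly compact subset of $L_2$. The server needs only the sum of the messages, so secure aggregation can be used.

**Privacy Guarantee.** Replacing one example changes the number of positives among the top $i$ by at most one, and likewise among the bottom $k-i$. So each $R_i$ changes by at most one. Apply (3) to the difference of the two words, using $\sum_{i<k}1/(i(k-i))\le2\ln(ek)/k$. By Cauchy–Schwarz, $V$ has $\ell_1$ sensitivity at most $\sigma$. Each message is therefore $\varepsilon$-differentially private on its own.

**Communication Cost.** Coordinates are clipped to $[-N,N]$ and rounded to multiples of $1/N$, which moves a value $x$ by at most $(1+x^2)/N$. Since $|V_j|\le\sqrt{\kappa_Q}$, taking $N$ to be a sufficiently high fixed power of $mk\kappa_Q(1+1/\varepsilon)$ changes a message by at most $1/(mk)$ in root mean square. For $Q\le Q^*$, a client thus sends $Q$ numbers of $O(\log(mk(1+1/\varepsilon)))$ bits each.

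## 5 Analysis of Area Error

We first construct distant curves whose words are indistinguishable. We then show that bounded communication reveals nothing beyond the words in the worst case. Finally, we analyze Algorithm 1.

### 5.1 Area Error Definition

Following [1], let
$$\mathrm{AE}_{\rm ROC}=\int_0^1|T(f)-\hat T(f)|\,df,\qquad\mathrm{AE}_{\rm PR}=\int_0^1|P(t)-\hat P(t)|\,dt .$$
The **optimal errors** $\mathcal E_{\rm ROC}$ and $\mathcal E_{\rm PR}$ are the infimum over protocols, of any finite budget, of the supremum over populations of the expected Area Error.

**Lemma 1.** *The curves of two profiles with gain functions $G,\hat G$ satisfy*
$$\mathrm{AE}_{\rm ROC}=\frac1{p(1-p)}\int_0^1|G-\hat G|\,du,\qquad\mathrm{AE}_{\rm PR}=\frac1{2p}\int_0^1\frac{|G^2-\hat G^2|}{u^2}\,du .$$

*Proof.* Let $S$ be the region of the $(u,g)$-plane between the two graphs. The map $(u,g)\mapsto((u-g)/(1-p),\,g/p)$ has determinant $1/(p(1-p))$ and carries $S$ to the region between the ROC curves. This gives the first formula.

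For the second, let $u(g)=\min\{u:G(u)\ge g\}$, and define $\hat u$ similarly. Then
$$\mathrm{AE}_{\rm PR}=\frac1p\int_0^p\Big|\frac g{u(g)}-\frac g{\hat u(g)}\Big|\,dg=\frac1p\iint_S\frac g{u^2}\,du\,dg .$$
Integrating over $g$ first gives the result. ∎

### 5.2 Distant Curves with Indistinguishable Words

Let $J_1,\dots,J_k$ be independent draws from a distribution $D=(D_j)_{j\in\mathbb Z}$. We want their differences to hide the parity of $J_1$. Define
$$\beta_k(D)=\sum_{a\in\mathbb Z^k,\ a_1=0}\Big|\sum_{j\in\mathbb Z}(-1)^j\prod_{i=1}^kD_{j+a_i}\Big| .$$
This is the total variation distance between the laws, for $\chi=0$ and $\chi=1$, of
$$\big(J_2-J_1,\ \dots,\ J_k-J_1,\ (J_1+\chi)\bmod2\big).\tag{4}$$

**Lemma 2.**

*(a) Some $D$ has $\beta_k(D)=0$ and $\sum_jD_j^2=1/(3k)$.*

*(b) Some $D$ has $\beta_k(D)\le1/(4m)$ and $D_j\ge1/(7Q^*)$ for all $|j|\le Q^*$. In particular, $\sum_jD_j^2\ge1/(49Q^*)$.*

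*Proof.* (a) Take the Fourier coefficients of a triangle:
$$D_j=\frac1{2\pi}\int_{-\pi/k}^{\pi/k}\Big(1-\frac{k|\theta|}\pi\Big)e^{\mathrm ij\theta}\,d\theta=\frac1{2k}\Big(\frac{\sin(\pi j/2k)}{\pi j/2k}\Big)^2 .$$
Fourier inversion gives $\sum D_j=1$, and Parseval's identity gives $\sum D_j^2=1/(3k)$.

For fixed $a$, we can write $\prod_iD_{j+a_i}=\frac1{2\pi}\int g(\theta)e^{\mathrm ij\theta}d\theta$, where $g$ is a multiple of a convolution of $k$ modulated triangles. This $g$ is continuous on $\mathbb R$ and supported in $[-\pi,\pi]$, so $g(\pm\pi)=0$. Its Fourier series converges absolutely, and its value at $\pi$ is the alternating sum in $\beta_k$. That sum therefore vanishes.

(b) If $L=k$, then $Q^*=k$. The distribution in (a) works, since $D_j\ge2/(\pi^2k)$ for $|j|\le k$.

Otherwise $L=\ln(em)$, and we take $D_j\propto e^{-j^2/(2kL)}$. The normalizing constant is at most $1+\sqrt{2\pi}\,Q^*\le4Q^*$, which gives the lower bound on $D_j$. As a function of $j$, the product $\prod_iD_{j+a_i}$ is proportional to $e^{-(j+\bar a)^2/(2L)}$, where $\bar a$ is the mean of the $a_i$. With $z=e^{-\pi^2L/2}<0.01$, Poisson summation gives
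$$\frac{\big|\sum_j(-1)^je^{-(j+\bar a)^2/(2L)}\big|}{\sum_je^{-(j+\bar a)^2/(2L)}}\le\frac{2(z+z^9+z^{25}+\cdots)}{1-2(z^4+z^{16}+\cdots)}\le3z .$$
Averaging over the differences yields $\beta_k(D)\le3z\le3(em)^{-4}\le1/(4m)$. ∎

**Lemma 3.** *For every $D$ and $p$, there are profiles $\eta_0,\eta_1$ whose ROC curves have Area Error exactly $\sum_jD_j^2$, and whose words are within total variation distance $\beta_k(D)$. If $p=1/2$, then also $\eta_0+\eta_1=1$.*

*Proof.* The idea is to place squares of side $D_j$ along the diagonal, and let two staircases pass on opposite sides of each square.

For $\chi\in\{0,1\}$, draw a label $y$ with mean $p$ and, independently, $J\sim D$. Let $X$ be whichever of $J,J+1$ is congruent to $y+\chi$ modulo 2. Rank examples by increasing $X$, breaking ties at random, and let $\eta_\chi$ be the resulting profile. When $p=1/2$, flipping all labels exchanges the two models, so $\eta_0+\eta_1=1$.

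Let $d_j=\sum_{i\le j}D_i$. The event $X\le j$ has probability $d_j$ in the class whose positions have the parity of $j$, and $d_{j-1}$ in the other class. Hence, for $d_{j-1}<f<d_j$,
$$T_\chi(f)=\begin{cases}d_{j-1}&\text{if }j\equiv\chi\pmod2,\\ d_j&\text{otherwise.}\end{cases}$$
The curves differ by $D_j$ on an interval of length $D_j$, which gives the area.

Finally, the labels and the vector (4) determine every $X_i-J_1$, by a rule that is the same for both values of $\chi$. They therefore determine the word. The labels are independent of (4), so the bound on total variation follows. ∎

### 5.3 From Arbitrary Protocols to Words

A protocol may use the numerical scores, for example through adaptive histograms or hashing. The next lemma shows that a monotone rescaling of the scores removes this advantage.

**Lemma 4.** *Let the curves of two profiles have Area Error $d$, for either ROC or PR. Let $\tau$ be the total variation distance between the two joint laws of all $m$ words. Then the corresponding optimal error is at least $d(1-\tau)/4$.*

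*Proof.* Fix a protocol with budget $B$, and pad its transcripts to $B$ bits. Say that it *accepts* if its output is closer to the curve of $\eta_1$ than to that of $\eta_0$. Put $n=mk$ and fix $\gamma>0$.

*Step 1: only the order matters.* Consider the score intervals $I_a=(2^{-a},2^{1-a}]$ for $a\ge1$. A *configuration* $x$ gives each of the $n$ examples a label and an interval, with all intervals distinct. Let $A(x)$ be the acceptance probability when the scores are independent and uniform in their intervals. The *type* of $x$ consists of the labels and the relative order of the $n$ examples.

A set of $n$ indices and a type together determine a configuration. Color each such set by the list of values $\lfloor A(x)/\gamma\rfloor$, one for each type. By Ramsey's theorem, there are an infinite $H\subseteq\mathbb N$ and numbers $A_\alpha\in[0,1]$ such that $|A(x)-A_\alpha|\le\gamma$ for every configuration $x$ of type $\alpha$ with indices in $H$.

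*Step 2: only the order within each client matters.* Let types $\alpha,\alpha'$ differ by swapping two adjacent examples held by different clients. Fix the other $n-2$ indices in $H$, leaving $N$ consecutive elements of $H$ free at the place of the swap. Let $A(a,b)$ be the acceptance probability when the two examples take the $a$-th and $b$-th free indices. The type is $\alpha$ for $a<b$ and $\alpha'$ for $a>b$.

By the rectangle property, $A(a,b)$ is an average over public coins of a sum of at most $2^B$ products $x_az_b$, with all entries in $[0,1]$. Hilbert's inequality gives
$$\big(|A_\alpha-A_{\alpha'}|-2\gamma\big)\sum_{1\le a<b\le N}\frac1{b-a}\le\Big|\sum_{a\ne b}\frac{A(a,b)}{b-a}\Big|\le\pi2^BN .$$
The sum on the left grows like $N\ln N$. Letting $N\to\infty$ shows that $|A_\alpha-A_{\alpha'}|\le2\gamma$.

Two types with the same labels and the same order within each client are connected by at most $\binom n2$ such swaps, because bubble sort swaps only inverted pairs. Hence there is a function $A^*$ of the labels and within-client orders, with values in $[0,1]$, such that $|A-A^*|\le(n^2+1)\gamma$ on all configurations in $H$.

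*Step 3: embedding the profiles.* Fix an integer $M$. Define a population $\mu_\chi$ by drawing $(U,y)$ from $\eta_\chi$ and taking the score uniform in $I_a$, where $a$ is the $\lceil MU\rceil$-th element of $H$. Its density is bounded. Its gain function interpolates $G_\chi$ linearly at the multiples of $1/M$. By Lemma 1 and dominated convergence, its curves are within Area Error $\delta_M$ of those of $\eta_\chi$, where $\delta_M\to0$.

With probability at least $1-n^2/M$, all examples fall in distinct intervals and are ordered as their values of $U$ are. Within a client, the permutation that sorts these values is uniform and independent of the word. The acceptance probabilities under $\mu_0$ and $\mu_1$ therefore differ by at most
$$\tau'=\tau+2(n^2+1)\gamma+2n^2/M .$$
Under one of the two populations, the accept decision is wrong with probability at least $(1-\tau')/2$. On that event, the Area Error is at least $d/2-\delta_M$. Let $\gamma\to0$ and $M\to\infty$. ∎

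### 5.4 Lower Bounds on the Area Error

**Theorem 5 (ROC-AE-Lower).** *For all $m,k,p$,*
$$\mathcal E_{\rm ROC}\ge\frac c{Q^*}\qquad\text{and}\qquad\mathcal E_{\rm ROC}\ge\frac1{12k}.$$

*Proof.* Apply Lemma 4 to the profiles of Lemma 3, for which $\tau\le m\beta_k(D)$. Lemma 2(b) gives $\tau\le1/4$ and $d\ge1/(49Q^*)$. Lemma 2(a) gives $\tau=0$ and $d=1/(3k)$. ∎

For the PR curve, imbalance lets us confine the construction to the top of the ranking, where each client has few examples.

**Theorem 6 (PR-AE-Lower).** *For all $m,k,p$,*
$$\mathcal E_{\rm PR}\ge\frac c{\sqrt{(pk+L)L}} .$$

*Proof.* Let $k'=\min\{k,\lceil4pk+\ln(4m)\rceil\}$, so that $k'\le C(pk+L)$. Take the profiles of Lemma 3 with prevalence $1/2$, using Lemma 2(b) for $k'$ examples. Since $G_0(u)+G_1(u)=u$, Lemma 1 shows that their PR curves have Area Error
$$\int_0^1\frac{|G_0-G_1|}u\,du\ge\int_0^1|G_0-G_1|\,du=\frac14\sum_jD_j^2\ge\frac c{\sqrt{k'L}} .$$
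Define $\eta'_\chi(u)=\eta_\chi(u/2p)$ for $u\le2p$, and $\eta'_\chi(u)=0$ otherwise. These profiles have prevalence $p$ and the same PR curves as before.

A word of $\eta'_\chi$ is a word of $\eta_\chi$ of length $Z\sim\mathrm{Bin}(k,2p)$, followed by zeros. We have $\Pr[Z>k']\le1/(4m)$. This is trivial if $k'=k$, and otherwise follows from $\mathbb Ee^Z\le e^{4pk}$.

Words shorter than $k'$ can be generated by deleting random letters from words of length $k'$. So, given any value $Z\le k'$, the two laws are within distance $1/(4m)$. Thus $\tau\le1/2$, and Lemma 4 applies. ∎

### 5.5 Matching Upper Bounds with Privacy

The main step is to show that $Q$ moments determine the curves, whatever the profile.

**Lemma 7.** *If two profiles satisfy $\|v(\eta)-v(\hat\eta)\|_2\le\nu$, then*
$$\mathrm{AE}_{\rm ROC}\le C\Big(\frac1Q+\frac\nu p\Big),\qquad\mathrm{AE}_{\rm PR}\le C\Big(\frac1{Q\sqrt p}+\frac{\nu\sqrt{\ln(eQ)}}p\Big).$$

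*Proof.* Put $\Delta=\eta-\hat\eta$ and $\Gamma=G-\hat G$. Then $|\Delta|\le1$, $\|\Delta\|_1\le2p$ and $\int\Delta=0$. For a bounded weight $\omega\ge0$, let $\psi(u)=\int_u^1\omega\operatorname{sign}\Gamma$, so that $\int\omega|\Gamma|=\int\Delta\psi$. By (1) and Cauchy–Schwarz, every polynomial $q$ of degree at most $Q$ satisfies
$$\int\omega|\Gamma|\le\int|\Delta|\,|\psi-q|+\nu\sqrt{\mathcal D(q)},\qquad\text{where }\mathcal D(q)=\int_0^1u(1-u)\,q'(u)^2\,du .\tag{5}$$

Substitute $u=\sin^2(\theta/2)$ and set $\Psi(\theta)=\psi(u)$, so that $|\Psi'|\le\omega\sqrt{u(1-u)}$. The convolution of $\Psi$ with the Jackson kernel is an even trigonometric polynomial of degree at most $Q$. It therefore equals $q(u)$ for a polynomial $q$ of degree at most $Q$, and $\mathcal D(q)=\int_0^1(\Psi'*K)^2du$.

For any $g\ge0$ that depends on $\theta$ only through $u$, the inequality $|\sin(\theta+x)|\le|\sin\theta|+|x|$ gives
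$$\frac14\int_{-\pi}^\pi g(\theta-x)\,|\sin\theta|\,d\theta\le\int_0^1g\cdot\Big(1+\frac{|x|}{2\sqrt{u(1-u)}}\Big)du .$$
We use this twice. First, bound $|\Psi(\theta)-\Psi(\theta-x)|$ by an integral of $|\Psi'|$ and take $g=|\Psi'|$. Second, use Jensen's inequality $(\Psi'*K)^2\le(\Psi')^2*K$ and take $g=(\Psi')^2$. Since $\int|x|K\le C/Q$ and $\int x^2K\le C/Q^2$, we obtain
$$\|\psi-q\|_1\le C\int_0^1\omega\Big(\frac{\sqrt u}Q+\frac1{Q^2}\Big)du,\qquad\mathcal D(q)\le C\int_0^1\omega^2\Big(u+\frac{\sqrt u}Q\Big)du .\tag{6}$$

*Case 1: the ROC curve.* Take $\omega=1$. Then $\Psi$ is 1-Lipschitz, so $\|\psi-q\|_\infty\le C/Q$. By (5) and (6),
$$\|\Gamma\|_1\le C\|\Delta\|_1/Q+C\nu .\tag{7}$$
The claim follows from $\|\Delta\|_1\le2p$ and Lemma 1.

*Case 2: the PR curve.* We may assume $pQ^2\ge1$, since the error never exceeds one. Let $\omega(u)=\min\{1/u,\,p/u^2\}$ for $u\ge Q^{-2}$, and $\omega(u)=0$ otherwise. Both gain functions lie between $0$ and $\min\{u,p\}$, so Lemma 1 gives
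$$p\cdot\mathrm{AE}_{\rm PR}\le Q^{-2}+\int\omega|\Gamma| .$$
On the support of $\omega$ we have $1/Q\le\sqrt u$. Moreover, $\int\omega\sqrt u\le4\sqrt p$ and $\int\omega^2u\le\ln(pQ^2)+1$. So (6) gives $\|\psi-q\|_1\le C\sqrt p/Q$ and $\mathcal D(q)\le C\ln(eQ)$. Substituting into (5), with $|\Delta|\le1$ and $Q^{-2}\le\sqrt p/Q$, completes the proof. ∎

**Theorem 8 (AE-Upper).** *For $1\le Q\le k/2$ and $0<\varepsilon\le\infty$, let*
$$\xi=\frac{e^{2Q^2/k}}{\sqrt{mk}}\Big(1+\frac{Q\sqrt{\ln(ek)}}{\varepsilon\sqrt k}\Big).$$
*On every population, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{AE}_{\rm ROC}\le C\Big(\frac1Q+\frac\xi p\Big),\qquad\mathbb E\,\mathrm{AE}_{\rm PR}\le C\Big(\frac1{Q\sqrt p}+\frac{\xi\sqrt{\ln(eQ)}}p\Big).$$

*Proof.* Resampling one example changes $\sum_{a\le i}w_a$ by at most one. It can do so only if the old or the new example is in the top $i$, which has probability at most $2i/k$. By Efron–Stein, this sum has variance at most $i$. Likewise, $\sum_{a>i}w_a$ has variance at most $k-i$. Hence $\operatorname{Var}R_i\le2i(k-i)/k$.

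Applying (3) to $w-\mathbb Ew$ gives $\mathbb E\|V(w)-v(\eta)\|_2^2\le2\kappa_Q/k$. The Laplace noise adds $2Q\sigma^2/\varepsilon^2$. Averaging over $m$ independent clients, and allowing for clipping and rounding, gives $\mathbb E\|\bar V-v(\eta)\|_2\le C\xi$.

The true profile is feasible for the server, so $\|v(\hat\eta)-v(\eta)\|_2\le2\|\bar V-v(\eta)\|_2$. Lemma 7 finishes the proof. ∎

**Corollary 9 (AE-Optimal).**

*(a) If $m=\Omega(p^{-3})$, then $\mathcal E_{\rm ROC}=\Theta(1/Q^*)$.*

*(b) If $m=\Omega((\ln(ek)/p)^3)$ and $L=O(pk)$, then $\mathcal E_{\rm PR}=\Theta(1/(Q^*\sqrt p))$.*

*(c) If $\varepsilon\le1$ and $m=\Omega((\ln(ek)/(p\varepsilon))^3)$, then Algorithm 1 attains both upper bounds with $\varepsilon$-differentially private messages.*

*Proof.* Take $Q=\lceil Q^*/8\rceil$, which is at most $k/2$. Then $2Q^2/k\le L/16+2$, so $e^{2Q^2/k}\le Cm^{1/16}$. Since $L\le\ln(em)$, we get
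$$\xi\,Q^*\le Cm^{-2/5}\big(1+\sqrt{\ln(ek)}/\varepsilon\big).\tag{8}$$
Use $\varepsilon=\infty$ in (a) and (b). In each case, the condition on $m$ makes the relevant term involving $\xi$ in Theorem 8 at most $O(1/Q^*)$. Theorems 5 and 6 give the lower bounds. ∎

The condition $L=O(pk)$ always holds under the mild imbalance $r\ge0.1$ considered in [1]. Also, $\xi$ increases with $Q$. So under the conditions of (a) or (c), every smaller $Q$ gives ROC error $O(1/Q)$ with $Q$ numbers per client.

### 5.6 Concave ROC Curves

The staircases of Lemma 3 come from a poor classifier. A limit persists when the profile is non-increasing, that is, when the ROC curve is concave. This class includes all calibrated classifiers.

**Theorem 10 (ROC-AE-Concave).** *Let $p=1/2$ and $m\ge k^3$. Over populations with non-increasing profiles, the optimal ROC Area Error is $\Theta(1/{Q^*}^2)$.*

*Proof.* For the upper bound, take $Q=\lceil Q^*/8\rceil$ and $\varepsilon=\infty$, and restrict the server to non-increasing profiles. Extended by zero outside $[0,1]$, the function $\Delta$ has total variation at most 4. It is therefore within $L_1$ distance $2h$ of $(\Gamma(u+h)-\Gamma(u))/h$, for every $h>0$.

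Thus $\|\Delta\|_1\le2h+2\|\Gamma\|_1/h$, and optimizing $h$ gives $\|\Delta\|_1\le4\|\Gamma\|_1^{1/2}$. Now (7) implies $\|\Gamma\|_1\le C(Q^{-2}+\nu)$. By (8) and $m\ge k^3$, we have $\mathbb E\nu\le C\xi\le C/{Q^*}^2$.

For the lower bound, we bin one classifier in two ways. Take $D$ from Lemma 2(b) for $2k$ draws. To generate an example, draw $J,J'\sim D$ independently. Set $y=1$ if $J<J'$, set $y=0$ if $J>J'$, and toss a fair coin otherwise. Rank by increasing $\lfloor(J+\chi)/2\rfloor$, breaking ties at random.

A client's word is a randomized function of the vector (4) for its $2k$ draws, and the function does not depend on $\chi$. Hence $\tau\le1/4$.

The gain function $G_\chi$ interpolates $u-u^2/2$ linearly at the points $d_j$ with $j+\chi$ odd, so it is concave. The difference $G_0-G_1$ is linear between consecutive points $d_j$. At those points it takes the values $\pm D_jD_{j+1}/2$, with alternating signs. A linear function running from $-a$ to $b$, where $a,b\ge0$, has mean absolute value at least $(a+b)/4$. Therefore
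$$\int_0^1|G_0-G_1|\ge\frac18\sum_jD_j^2D_{j+1}\ge\frac c{{Q^*}^2},$$
using $Q^*(2k,m)\le2Q^*(k,m)$. The interpolation in Step 3 of Lemma 4 preserves concavity, so that lemma applies within this class. ∎

## 6 Discussion

**Extension to Empirical Curves.** Our target is the population curve, whereas [1] targets the curve of the pooled sample. The ROC Area Error between the two is at most the sum of the uniform errors of the two empirical distribution functions, which is $O(1/\sqrt{pmk})$ in expectation. Hence Corollary 9(a) also holds for the pooled curve once $pm\ge C\ln(em)$.

**Data Heterogeneity.** Under the Lipschitz condition, the protocol of [1] works for every partition of the data. Without the condition, no protocol does. Let one client hold only positives and the others only negatives. A perfect ranking and a reversed one can then have the same labels and within-client orders. Steps 1 and 2 of Lemma 4 force worst-case ROC error at least $1/4$.

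**Limitations.** Lemma 4 uses scores of unbounded precision. Its populations depend on the protocol and may have enormous Lipschitz constants. It does not restrict protocols that know a bound on $\ell$ or on the precision, or whose communication has no bound fixed in advance. For rules that use only local ranks, including any averaging of local curves, the Ramsey step is unnecessary, and our lower bounds already hold with uniformly distributed scores.

Our PR bounds do not match when $pk$ is much smaller than $L$. We have not optimized the conditions on $m$, and we report no experiments.

## 7 Conclusion

Without a quantitative assumption on the scores, the accuracy of federated ROC curves is limited mainly by the number of examples per client. The trade-off between $Q$ numbers and $O(1/Q)$ error holds up to resolution $\Theta(\sqrt{k\min\{k,\ln(em)\}})$, and no finite amount of communication improves the order of the error further. Two questions remain: the optimal PR error when most clients hold no positives, and the smallest Lipschitz constant at which the limit takes effect for a given budget.
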